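# Characterizing the Stable Switching Schedules of Decentralized Alternating LoRA via Exchangeability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized alternating LoRA trains one low-rank factor per round and gossips both. With a server, it is linearly stable at a minimizer shared by all clients, whatever the order in which the factors are trained. We determine which orders keep this property on a network. A stepsize independent of the condition number rules out exponential growth if and only if the schedule is *asymptotically exchangeable*: the frequency of a pattern of phases is unchanged when the pattern is permuted. This holds for arbitrary infinite schedules, on every i.i.d. gossip network whose mean is symmetric and differs from exact averaging. Every schedule with bounded phase lengths therefore fails, and an evenly balanced schedule succeeds exactly when it is Borel normal. For a fixed switching interval $T$ and condition number $\kappa\to\infty$, we show that the critical normalized stepsize is asymptotic to $8/(\Gamma_T\sqrt\kappa)$, with an explicit network constant $\Gamma_T$. The failure of fixed intervals persists in the nonlinear algorithm from almost every initialization.

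## I. Introduction

Low-rank adaptation (LoRA) [1] fine-tunes a model through a product $BA$ of two thin matrices. Averaging the factors of several clients does not average their products. RoLoRA [2] resolves this by training one factor at a time while a server keeps the other common to all clients.

Wang et al. [3] remove the server. Their method, TAD-LoRA, changes the active factor every $T$ rounds and gossips both factors in every round, a rule they call *joint mixing*. They choose $T$ by balancing two error bounds.

A fixed interval is only one of many possible schedules. We ask: *which sequences of A-phases and B-phases are stable under joint mixing?*

Our contributions are the following:

- We classify all schedules (Theorem V.1). Asymptotically exchangeable schedules tolerate every stepsize up to $2/L$, where $L$ is the smoothness constant. Every other schedule is exponentially unstable on some rank-one problem, however small the stepsize.
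- We find the critical stepsize of TAD-LoRA, with its leading constant, for every interval and network (Theorem V.3).
- We construct strongly convex losses on which the nonlinear algorithm almost never converges to an optimal factorization. Choosing each phase by a shared fair coin restores local linear convergence (Theorem V.4).

## II. Related Work

### A. LoRA in Decentralized Learning

Dec-LoRA [4], DeCAF [5] and TAD-LoRA [3] come with stationarity bounds that assume bounded gradients and bounded factors. At a constant stepsize these bounds leave an error floor, so they do not decide whether a minimizer attracts or repels.

A predecessor of TAD-LoRA [6] states convergence for all stepsizes up to $1/L$. Its consensus estimate omits the disagreement created by local steps, and Section III shows that this term can cause divergence. The divergence examples of Hong et al. [7] have a different cause, namely local gradients that are not Lipschitz.

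### B. Update Order in Block Methods

On one machine, the order of coordinate descent can change its speed considerably [8], but sufficiently short steps never increase the loss. Dependent orders, such as Markov chains, also converge [9].

The closest positive result is that of Wang, Zhang, Ying and Sayed [10]. They prove small-step mean-square stability for networks that share a minimizer, update independently sampled coordinates, and mix all coordinates. The closest negative result we know is that of Godavarti and Hero [11]: sequential partial updates of an adaptive filter can diverge on nonstationary inputs, and randomization repairs this. Our losses do not change over time, and we obtain a condition on the order that is both necessary and sufficient.

Our classification resembles the Schnorr–Stimm theorem [12], by which a finite-state gambler can profit exponentially from a sequence exactly when it is not normal. Our proofs borrow the standard expectation calculation for random coordinate descent [13], the Halmos dilation [14], Volterra expansions of fading-memory systems [15], and perturbed Lyapunov functions [16].

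## III. Motivation and Analysis

Consider a rank-one adapter $B=(1,b,p)^\top$, $A=(1,a)$ near $b=a=p=0$. To first order, alternating LoRA is block coordinate descent with blocks $(b,p)$ and $a$ (Section IV-C). For $0<u\le1$, give two clients the losses

$$f_\pm=\tfrac12\big[(a+b\pm p)^2+(ua\pm p)^2+u^2a^2\big].$$

Both are strongly convex, $6$-smooth and minimized at zero. Take $T=1$ and stepsize $\eta$, and let each client give weight $1/4$ to the other.

States with a common $(b,a)$ and $p_\pm=\pm\xi$ form an invariant subspace. In the coordinates $(b,a,\xi)$, one cycle is

$$M=D\big(I-\eta(I-\Pi)H_+\big)D(I-\eta\Pi H_+),\qquad H_+=\begin{pmatrix}1&1&1\\1&1+2u^2&1+u\\1&1+u&2\end{pmatrix},$$

where $D=\operatorname{diag}(1,1,\frac12)$ and $\Pi=\operatorname{diag}(1,0,1)$. Expanding the determinant gives

$$\det(I-M)=\tfrac14\eta^2u\,(6u-\eta).$$

Thus $M$ has a real eigenvalue above $1$ whenever $u<\eta/6$. No stepsize works for all $u$.

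**Why the schedule matters.** The disagreement $\xi$ is created in B-phases and reduced by gossip in both phases, so it records the recent schedule. It also enters the gradient. Because this record is correlated with the current phase, it pushes the flat direction $b-a$ at a rate of order $\eta^2u$. The restoring rate is only of order $\eta u^2$.

**The role of joint mixing.** Suppose instead that only the active block is mixed, by a fixed symmetric $W\succ0$. Let $H$ collect the client Hessians. A step $\Delta$ then changes the penalized objective $\frac12\langle x,Hx\rangle+\frac1{2\eta}\langle x,(W^{-1}-I)x\rangle$ (compare [17]) by

$$-\tfrac1{2\eta}\langle\Delta,(W^{-1}+I-\eta H)\Delta\rangle.$$

This is nonpositive for $\eta\|H\|\le2$, under any schedule. The instability above therefore comes from mixing the frozen block.

## IV. Methodology

### A. Communication Model

There are $m\ge2$ clients, and $J=\frac1m\mathbf1\mathbf1^\top$.

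**Assumption IV.1 (Network).** The mixing matrices $W_t$ are i.i.d. and doubly stochastic, and $\bar W=\mathbb EW_t$ is symmetric. There is $\rho<1$ with $\mathbb E|W_t\delta|^2\le\rho^2|\delta|^2$ for all $\delta\perp\mathbf1$.

This covers fixed symmetric matrices with $\|W-J\|<1$. It also covers the model of [3], in which the edges of a connected graph activate independently and average in a uniformly random order.

### B. Joint Mixing under a General Schedule

A *schedule* is a sequence $z\in\{\pm1\}^{\mathbb N}$. In round $t$, client $i$ performs

$$\begin{aligned}B_i&\leftarrow B_i-\eta\nabla f_i(B_iA_i)A_i^\top&&\text{if }z_t=+1,\\ A_i&\leftarrow A_i-\eta B_i^\top\nabla f_i(B_iA_i)&&\text{if }z_t=-1.\end{aligned}$$

Both factors are then mixed by $W_t$. TAD-LoRA is the case $z_t=(-1)^{\lfloor t/T\rfloor}$. Random schedules are taken independent of the network.

**Assumption IV.2 (Shared minimizer).** The $f_i$ are $C^2$. They share a minimizer $\theta^\star=B^\star A^\star$ whose rank equals the adapter rank, and $\nabla^2f_i(\theta^\star)\succ0$.

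Both assumptions are in force throughout.

### C. Linearization

A perturbation $(a_i,b_i)$ of the factors changes the product, to first order, by $w_i=B^\star a_i+b_iA^\star$. Define commuting positive semidefinite operators

$$\mathcal Q_+w=wA^{\star\top}A^\star,\qquad \mathcal Q_-w=B^\star B^{\star\top}w,\qquad\mathcal Q=\mathcal Q_++\mathcal Q_-.$$

The linearized local step is $w_i\leftarrow w_i-\eta\mathcal Q_{z_t}\nabla^2f_i(\theta^\star)w_i$. On the range of $\mathcal Q$, put

$$x_i=\mathcal Q^{-1/2}w_i,\quad H_i=\mathcal Q^{1/2}\nabla^2f_i(\theta^\star)\mathcal Q^{1/2},\quad Z=\mathcal Q^{-1}(\mathcal Q_+-\mathcal Q_-).$$

Then

$$x^{t+1}=W_t(I-\eta Q_tH)x^t,\qquad Q_t=\tfrac12(I+z_tZ).\tag{1}$$

Here $H=\operatorname{diag}(H_i)$, $Z$ acts on each $x_i$, and $W_t$ acts on the client index. The eigenvalues of $H_i$ are the nonzero Hessian eigenvalues of $(A,B)\mapsto f_i(BA)$.

## V. Stability Analysis & Switching Schedules

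### A. Setup and Definitions

An *instance* consists of symmetric $d\times d$ matrices $Z,H_1,\dots,H_m$, for any $d$, with $\|Z\|\le1$ and $H_i\succ0$. Let $\mu$ and $L$ be the smallest and largest eigenvalues among the $H_i$.

A *two-block instance* has $Z^2=I$. Each of these occurs in rank-one LoRA. Take $B^\star=e_1$ and $A^\star=e_1^\top$, split off the first row and column of $\theta$, and identify $\theta_{21}$ and $\theta_{12}^\top$ with the $+1$ and $-1$ eigenspaces of $Z$. Set

$$f_i(\theta)=\tfrac c2(\theta_{11}-1)^2+\tfrac12\|\theta_{22}\|_F^2+\tfrac12x^\top H_ix,\qquad x=(\theta_{21},\theta_{12}^\top).\tag{2}$$

The linearization is the direct sum of the given instance and one scalar mode of curvature $2c$. Choosing $2c=L$ preserves $\mu$ and $L$.

The *growth exponent* of (1) is

$$\Lambda=\limsup_{t\to\infty}\frac1{2t}\log\max_{|x^0|=1}\mathbb E|x^t|^2,$$

where the expectation is over the network. A schedule is *safe* if there is $\tau>0$ such that $\Lambda\le0$ for all two-block instances with $\eta L\le\tau$.

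The *frequency* of a word $w\in\{\pm1\}^N$ up to time $t$ is the fraction of $s<t$ with $(z_s,\dots,z_{s+N-1})=w$. A schedule is *asymptotically exchangeable* if, for any two words that are permutations of each other, the difference of their frequencies tends to zero. It is *normal* if, for every $N$, each word of length $N$ has limiting frequency $2^{-N}$.

### B. Classification of Schedules

With a server, $W_t=J$ and every schedule is safe, because steps with $\eta L\le2$ do not increase the average quadratic loss. Inexact averaging changes the answer.

**Theorem V.1 (Classification).** *Suppose $\bar W\ne J$. For any schedule, the following are equivalent:*

*(a) The schedule is safe.*

*(b) $\Lambda\le0$ for every instance with $\eta L\le2$.*

*(c) The schedule is asymptotically exchangeable.*

*If the schedule is normal and $\eta L\le2$, then $e^{2\Lambda}\le1-\eta\mu(1-\eta L/2)$.*

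**Corollary V.2.** *Suppose $\bar W\ne J$.*

1. *No schedule with bounded phase lengths is safe. This includes every fixed interval, and also reshuffling the two phases in each pair of rounds.*
2. *A stationary ergodic schedule is almost surely safe if and only if it is i.i.d.*
3. *Call a schedule evenly balanced if*
$$\lim_{N\to\infty}\limsup_{t\to\infty}\frac1t\sum_{s<t}\Big(\frac1N\sum_{k<N}z_{s+k}\Big)^2=0.$$
*An evenly balanced schedule is safe if and only if it is normal.*

### C. The Critical Stepsize of a Fixed Interval

For $z_t=(-1)^{\lfloor t/T\rfloor}$, let $\eta_T^\star(\kappa)$ be the infimum of $\eta L$ over stepsizes and instances with $L/\mu\le\kappa$ and $\Lambda\ge0$. Define

$$\chi_T(\lambda)=\frac{\lambda}{1-\lambda}\left(1-\frac{2(1-\lambda^T)}{T(1-\lambda)(1+\lambda^T)}\right),\qquad \chi=\chi_T(\bar W-J),$$

$$\Gamma_T^2=\max\Big\{\frac1m\sum_i\Big|\sum_j\chi_{ij}y_j\Big|^2:\ y_j\in\mathbb R^m,\ |y_j|\le1\Big\}.$$

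This is a semidefinite program in the Gram matrix of the $y_j$, and $\Gamma_T\le\|\chi\|$.

**Theorem V.3 (Critical stepsize).** *For every network and every $T$,*

$$\lim_{\kappa\to\infty}\sqrt\kappa\;\eta_T^\star(\kappa)=\frac8{\Gamma_T},$$

*where $8/0=\infty$. The limit is unchanged if only two-block instances are allowed.*

### D. The Nonlinear Algorithm

**Theorem V.4 (Failure and repair).**

*(a) Let $W_t=W$ be fixed and invertible, let $T\ge1$, and let $0<\eta<1$. There are strongly convex, $1$-smooth quadratic losses with shared minimizer $\theta^\star=e_1e_1^\top$ with the following property. For Lebesgue-almost every initialization $(A_i^0,B_i^0)_{i\le m}$, rank-one TAD-LoRA does not converge to a common factorization of $\theta^\star$, and*

$$\sum_t\sum_i\|B_i^tA_i^t-\theta^\star\|_F=\infty.$$

*(b) For any network and losses satisfying our assumptions, let $\eta L<2$ and choose the $z_t$ by independent fair coins. If the clients start within distance $\varepsilon$ of $(A^\star,B^\star)$, then with probability $1-O(\varepsilon)$ they converge linearly to a common factorization of $\theta^\star$.*

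The losses in (a) have $L=2$ at the factorization $e_1\cdot e_1^\top$, so (b) applies to them with the same stepsize.

**Discussion.** Block methods often require each block to be updated at least once in every $N$ rounds. Under joint mixing, this requirement is incompatible with safety. Randomness is not needed, since deterministic normal sequences such as the binary Champernowne sequence are safe. Schedules whose switching frequency tends to zero are also safe, although for them we claim only the absence of exponential growth.

## VI. Worked Topologies

### A. Erdős–Rényi Gossip

Activate each edge of the complete graph with probability $p$. Symmetry gives $\bar W=J+\lambda(I-J)$, and $\lambda=1-mp/2+O(p^2)$ for fixed $m$. Taking unit vectors $y_j$ with sum zero shows that $\Gamma_T=|\chi_T(\lambda)|$.

For $\lambda=e^{-\gamma}\in(0,1)$,

$$\chi_T(\lambda)=\frac\lambda{1-\lambda}\left(1-\frac{2\tanh(\gamma T/2)}{T(1-\lambda)}\right).$$

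This increases strictly in $T$, from $-\lambda/(1+\lambda)$ at $T=1$ to $\lambda/(1-\lambda)$. The constant $8/\Gamma_T$ is therefore largest at an integer adjacent to the unique real zero $T_0$. For $T=O(\gamma^{-1/2})$, Taylor expansion gives $\chi_T=-\frac12+\frac{\gamma T^2}{12}+O(\gamma)$. Hence

$$T_0\sim\sqrt{\frac6{1-\lambda}}\qquad(\lambda\to1).$$

The best integer interval improves the constant by a factor $\Omega(\gamma^{-1/2})$ over $T=1$. Wang et al. [3] also recommend the inverse square root of a spectral gap, for a different reason.

### B. Ring Topology

The lazy ring has eigenvalues $\lambda_k=\cos^2(\pi k/m)$. The vectors $y_j=(\cos\frac{2\pi jk}m,\sin\frac{2\pi jk}m)$ show that $\Gamma_T=\max_{0<k<m}|\chi_T(\lambda_k)|$. In particular, $\Gamma_1<1/2$.

The inverse-square-root rule gives $T\asymp m$. For $k=\lceil m/\sqrt T\rceil$ we then have $-T\log\lambda_k\to\pi^2$, so $\Gamma_T=\Omega(m)$. On a ring, this rule makes the constant worse than at $T=1$ by a factor $\Omega(m)$. The spectral gap alone does not determine the best interval.

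## VII. Conclusion

Under joint mixing, client disagreement stores the recent schedule. If that history predicts the next phase better than the long-run phase proportion does, some strongly convex problem turns the prediction into exponential growth. The safe schedules are exactly the asymptotically exchangeable ones.

**Future Work.** Our results are worst-case statements for exact gradients, one local step per round and a shared minimizer. They make no prediction about the finite AdamW runs in [3]. Theorem V.4(a) does not cover the exactly shared initialization with $B=0$, which has measure zero. Schedules that react to the iterates also remain open.

## Appendix: Complete Proofs

**Roadmap.**

1. **Sufficiency (B):** exchangeable schedules do not produce growth.
2. **Amplification (C):** a correlation between phase and gradient does produce growth.
3. **Detection (D):** every non-exchangeable schedule has such a correlation.
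4. **Critical stepsize (E):** one drift identity gives both sides of Theorem V.3.
5. **Nonlinear dynamics (F):** the proof of Theorem V.4.

### A. Notation and Preliminaries

For stacked vectors, $\langle x,x'\rangle=\frac1m\sum_ix_i^\top x_i'$, and $|\cdot|$ is the associated norm. We identify $\mathbb R^d$ with the consensus vectors. A bar over a client-indexed quantity denotes its average. Unmarked matrix norms are operator norms. Matrices acting on the client index commute with $Z$. Put $P=\bar W-J$, so that $\|P\|\le\rho$ by Jensen's inequality. Other symbols are local to their proofs.

Extend $z$ arbitrarily to negative times. A *limit law* of $z$ is a weak limit point, on the compact space $\{\pm1\}^{\mathbb Z}$, of the uniform distributions on its first $t$ shifts. Limit laws are stationary. A schedule is asymptotically exchangeable exactly when all its limit laws are exchangeable. It is normal exactly when its only limit law is that of fair coins.

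We use de Finetti's theorem: an exchangeable law on infinite binary sequences is a mixture of i.i.d. laws.

### B. Exchangeable Schedules Are Safe

Let $\eta L\le2$. First suppose the phases are i.i.d., with any bias. Put $Q=\mathbb EQ_t$ and $D=(Q+\epsilon I)^{-1}$, where $0<\epsilon\le1$, and write $|x|_D^2=\langle x,Dx\rangle$.

These matrices are functions of $Z$, and $Q_t^2\preceq Q_t$. Hence $D\,\mathbb EQ_t^2\preceq I$ and $DQ=I-\epsilon D$. Mixing does not increase $|\cdot|_D$, so

$$\mathbb E|x^+|_D^2\le|x|_D^2-\eta(2-\eta L)\langle x,Hx\rangle+2\eta\epsilon\langle Dx,Hx\rangle\le(1+6\sqrt\epsilon)|x|_D^2.$$

The last step uses $\epsilon|Dx|\le\sqrt\epsilon|x|_D$ and $\eta|Hx|\le2\sqrt2|x|_D$. Taking $\epsilon=N^{-2}$ gives, uniformly in the bias,

$$\mathbb E|x^N|^2\le2e^6N^2|x^0|^2.\tag{3}$$

For fair coins, $\mathbb EQ_t=I/2$ and $\mathbb EQ_t^2\preceq I/2$. The Euclidean norm then gives

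$$\mathbb E|x^N|^2\le q_0^N|x^0|^2,\qquad q_0=1-\eta\mu(1-\eta L/2).\tag{4}$$

Now let $z$ be deterministic. For a word $w$, let $\Phi_w$ be the corresponding product of the matrices in (1), and put $\mathcal N(w)=\max_{|x|=1}\mathbb E|\Phi_wx|^2$. Independence of the $W_t$ makes $\mathcal N$ submultiplicative. For $q>0$, the function $\ell(w)=\log\max\{q^{|w|},\mathcal N(w)\}$ is therefore subadditive.

Cut the schedule into blocks of length $N$ and average over the $N$ possible offsets:

$$\ell(z_0\cdots z_{t-1})\le\frac1N\sum_{s<t}\ell(z_s\cdots z_{s+N-1})+O_N(1).$$

Choose times that attain the upper limit defining $\Lambda$ and that produce a limit law $\nu$. Jensen's inequality gives

$$2\Lambda\le\frac1N\log\big(q^N+\mathbb E_{\omega\sim\nu}\,\mathcal N(\omega_0\cdots\omega_{N-1})\big).$$

Bound $\mathcal N(w)$ by the sum of $\mathbb E|\Phi_wx|^2$ over an orthonormal basis. If $\nu$ is exchangeable, de Finetti's theorem and (3) bound the expectation by $2e^6mdN^2$. Taking $q=1$ and $N\to\infty$ proves (c)⇒(b). If $z$ is normal, (4) with $q=q_0$ proves the stated rate. The implication (b)⇒(a) is immediate.

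### C. Correlation Produces Growth

Only the products $\eta H_i$ matter, so in Sections C and D we take $\eta=2$.

A *probe* consists of a symmetric $k\times k$ matrix $Z_0$ with $\|Z_0\|<1$, symmetric matrices $G_i\succ0$, and vectors $p_i\in\mathbb R^k$, such that

$$q:=\max_{i,\pm}\|I-(I\pm Z_0)G_i\|<1.$$

Its *response* is the solution, from $y^0=0$, of

$$g_i^t=G_iy_i^t+p_i,\qquad y^{t+1}=\bar W\big(y^t-(I+z_tZ_0)g^t\big).\tag{5}$$

The response is bounded because $q<1$.

**Lemma A.1 (Amplification).** *If $\frac1t\sum_{s<t}z_s\bar g^s\not\to0$, there are two-block instances with $\Lambda>0$ and with $L$ arbitrarily close to $\max_i\|G_i\|$.*

*Proof.* The matrix $Y=(I-Z_0^2)^{1/2}$ is invertible, so some vector $\ell$ satisfies

$$c:=\limsup_t\Big(-\frac1t\sum_{s<t}z_s\,\ell^\top Y\bar g^s\Big)>0.$$

Fix $K>\max_i|\ell|^2p_i^\top G_i^{-1}p_i$. For small $u>0$, set

$$Z=\begin{pmatrix}-Z_0&Y\\Y&Z_0\end{pmatrix},\qquad H_i=\begin{pmatrix}Ku^2I&u\ell p_i^\top\\up_i\ell^\top&G_i\end{pmatrix}.$$

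Then $Z^2=I$, and $H_i\succ0$ by the Schur complement. Also $L\to\max_i\|G_i\|$ as $u\to0$.

The expected iterate follows (1) with $\bar W$ in place of $W_t$. Write it as $(\sigma+\delta_i,\hat y_i)$ with $\bar\delta=0$, and put $\hat g_i=G_i\hat y_i+u(\ell^\top\sigma)p_i$. Up to errors $O(u|\hat y|+u|\delta|+u^2|\sigma|)$, one round is

$$\sigma^+=\sigma-z_tYJ\hat g,\qquad\hat y^+=\bar W\big(\hat y-(I+z_tZ_0)\hat g\big),\qquad\delta^+=P(\delta-z_tY\hat g).$$

Start from $\delta=\hat y=0$. We claim that $|\hat y|\le C_1u|\sigma|$ and $|\delta|\le C_2u|\sigma|$ at all times. If these bounds hold now, then $|\sigma^+-\sigma|=O(u)|\sigma|$ and

$$|\hat y^+|\le\big(qC_1+C+O(u)\big)u|\sigma|,\qquad|\delta^+|\le\big(\rho C_2+C(1+C_1)+O(u)\big)u|\sigma|,$$

with $C$ independent of $C_1,C_2$. Choose $C_1$ large, then $C_2$ large, then $u$ small. This closes the induction.

By (5), the difference $e^t=\hat y^t-u(\ell^\top\sigma^t)y^t$ satisfies $e^0=0$ and $|e^{t+1}|\le q|e^t|+O(u^2)|\sigma^t|$. Since $|\sigma^{t+1}|\ge(1-O(u))|\sigma^t|$, we obtain $|e^t|=O(u^2)|\sigma^t|$ uniformly in $t$.

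The linear maps $\Sigma_t:\sigma^0\mapsto\sigma^t$ are therefore invertible, and

$$\Sigma_{t+1}\Sigma_t^{-1}=I-uz_tY\bar g^t\ell^\top+O(u^2).$$

Taking logarithms of determinants gives $\limsup_t\frac1t\log\det\Sigma_t\ge cu-O(u^2)>0$. Finally, $\|\Sigma_t\|^k\ge\det\Sigma_t$ and $\mathbb E|x^t|^2\ge|\sigma^t|^2$. Hence $\Lambda>0$. ∎

### D. Probes Detect Every Failure of Exchangeability

**Lemma A.2 (Detection).** *Let $\bar W\ne J$ and $0<\tau\le1$. Suppose $\frac1t\sum_{s<t}z_s\bar g^s\to0$ for every probe with $\max_i\|G_i\|<\tau$. Then every limit law $\nu$ of $z$ is exchangeable.*

*Proof.* For a two-sided schedule $\omega$, equation (5) has a unique bounded two-sided solution. It is given by a uniformly convergent series, so it depends continuously on $\omega$. The response from $y^0=0$ approaches it geometrically. Thus, for this solution,

$$\mathbb E_\nu[\omega_0\bar g^0]=0.\tag{6}$$

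**A family of probes.** Choose $\phi$ with $\bar W\phi=\lambda\phi$, $0<|\lambda|<1$, $\bar\phi=0$ and $\frac1m\sum_i\phi_i^2=1$. Fix $n\ge1$ and $h_0,\dots,h_n\in(0,\tau)$, and put $a_j=1-h_j$ and $G=\operatorname{diag}(h_0,\dots,h_n)$. Define

$$Z_0=\zeta\sum_{j=1}^n(e_je_{j-1}^\top+e_{j-1}e_j^\top),\qquad G_i=G+\beta\phi_ie_ne_n^\top,\qquad p_i=\phi_ie_0.$$

These are admissible probes for $(\zeta,\beta)$ near zero. By a Neumann series, the bounded solution is analytic in $(\zeta,\beta)$, uniformly in time and in $\omega$. We compute the coefficient of $\beta\zeta^n$ in the last component of (6).

Let $S$ be the delay operator, $(Sv)^t=v^{t-1}$, and let $\omega$ act on sequences by multiplication. Put $\mathcal K_j=S(1-\lambda a_jS)^{-1}$. Below, subscripts on $\xi,\gamma,\bar y',\bar g'$ denote coordinates.

**The disagreement at $\beta=0$.** Here $y_i=\phi_i\xi$ and $g_i=\phi_i\gamma$, with $\gamma=G\xi+e_0$. Equation (5) gives

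$$\gamma_0=\frac{1-\lambda}{1-\lambda a_0}+O(\zeta),\qquad\gamma_j=h_j\xi_j=-\zeta\lambda h_j\,\mathcal K_j\,\omega(\gamma_{j-1}+\gamma_{j+1})\quad(1\le j\le n),$$

where $\gamma_{n+1}=0$. Induction on $k$ shows $\gamma_j=O(\zeta^{\min(j,k)})$, so $\gamma_j=O(\zeta^j)$. Consequently, for a constant $c\ne0$,

$$\xi_n=c\,\zeta^n\,\mathcal K_n\omega\,\mathcal K_{n-1}\omega\cdots\mathcal K_1\omega+O(\zeta^{n+1}).$$

**The mean at first order in $\beta$.** Let a prime denote $\partial_\beta$ at $\beta=0$. Averaging (5) over clients gives

$$\bar g'=G\bar y'+\xi_ne_n,\qquad(1-S)\bar y'=-S(I+\omega Z_0)\bar g'.$$

This recursion is contractive and its input is $O(\zeta^n)$. The term containing $Z_0$ is therefore $O(\zeta^{n+1})$, and

$$\bar g_n'=(1-S)(1-a_nS)^{-1}\xi_n+O(\zeta^{n+1}).$$

Substituting into (6), with the superscript $0$ denoting time zero,

$$\mathbb E_\nu\Big[\omega_0\big((1-S)(1-a_nS)^{-1}\mathcal K_n\omega\cdots\mathcal K_1\omega\big)^0\Big]=0.$$

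**Separating the delays.** The left side is a power series in $a_1,\dots,a_n$ that converges on the open unit polydisc. It vanishes on $(1-\tau,1)^n$, so all its coefficients vanish.

Write $\omega_E=\prod_{t\in E}\omega_t$. For $k_1,\dots,k_n\ge1$, let

$$E=\{-k_n,\ -k_n-k_{n-1},\ \dots,\ -k_n-\dots-k_1\}.$$

The coefficient of $\prod_ja_j^{k_j-1}$ is

$$\frac{1-\lambda^{k_n}}{1-\lambda}\prod_{j<n}\lambda^{k_j-1}\cdot\mathbb E_\nu\big[\omega_0(\omega_E-\omega_{E-1})\big].$$

The prefactor is nonzero, and every nonempty finite set of negative integers occurs as some $E$. Iterating the resulting identity and using stationarity gives

$$\mathbb E_\nu[\omega_0\omega_E]=\mathbb E_\nu[\omega_0\omega_{E-k}]=\mathbb E_\nu[\omega_k\omega_E]\qquad(k\ge0).\tag{7}$$

This also holds for empty $E$.

**Exchangeability.** By the mean ergodic theorem, the forward and backward averages of $\omega$ have the same shift-invariant $L^2$ limit $M$. In particular, $M$ is measurable with respect to the past of any time. Averaging (7) over $k$ gives $\mathbb E_\nu[(\omega_0-M)\omega_E]=0$.

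The products $\omega_E$ span a dense subspace of the square-integrable functions of the past. Hence $\mathbb E_\nu[\omega_t\mid\omega_s,\ s<t]=M$ for every $t$. Successive conditioning now gives $\mathbb E_\nu\omega_E=\mathbb E_\nu M^{|E|}$ for every finite $E\subset\mathbb Z$. These moments determine $\nu$ and are invariant under permutations. ∎

Lemmas A.1 and A.2 give (a)⇒(c), which completes Theorem V.1.

*Proof of Corollary V.2.* A mixture of i.i.d. laws gives the two constant words of length $N$ total probability at least $2^{1-N}$. This proves part 1. A stationary ergodic schedule almost surely has its own law as its only limit law, and an ergodic mixture of i.i.d. laws is i.i.d. This proves part 2. Under an exchangeable limit law, each window average has second moment at least $\mathbb EM^2$. Even balance therefore forces $M=0$, which proves part 3. ∎

### E. The Critical Stepsize

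**The function $\chi_T$.** Let $R(k)$ be the average of $z_tz_{t+k}$ over a period. For the periodic extension of $z$, put $u_t=\sum_{k\ge1}\lambda^kz_{t-k}$. Then $u_{t+1}=\lambda(u_t+z_t)$ and $u_T=-u_0$, so

$$u_t=\frac\lambda{1-\lambda}\Big(1-\frac{2\lambda^t}{1+\lambda^T}\Big)\qquad(0\le t\le T).$$

Averaging over $0\le t<T$ gives $\chi_T(\lambda)=\sum_{k\ge1}R(k)\lambda^k$. Thus $\chi=\sum_{k\ge1}R(k)P^k$ is symmetric and annihilates consensus vectors.

**Normalization.** Let $\epsilon=1/\kappa$ and $\epsilon I\preceq H_i\preceq I$. Fix $\vartheta>0$ and let $\eta\le\vartheta\sqrt\epsilon$. Constants in $O(\cdot)$, and the constants $C,c$, depend only on $T$, $\vartheta$ and the network.

Put $v=Jx$, $\delta=x-v$, $g=\bar Hv$, $h=\langle v,g\rangle$ and $\psi=|g|+|\delta|$. Then

$$v^+=v-\eta Q_t(g+JH\delta),\qquad\delta^+=(W_t-J)(\delta-\eta Q_tHx),$$

$$|v^+-v|\le\eta\psi,\qquad|g|\le|Hv|\le\sqrt h,\qquad\eta|v|\le\vartheta\sqrt h.$$

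Let $\mathcal E=\eta\sqrt h\,\psi+\eta^2\psi^2$. Any fixed quadratic form in $v$ of norm $O(\eta)$ changes by $O(\mathcal E)$ in one round. Write $\Delta$ for the expected one-round change, given the current state.

**The drift identity.** Define

$$S_t=\sum_{s<t}z_s,\qquad U_t=\sum_{k\ge0}z_{t+k}P^k,\qquad N_t=\sum_{s<t}\big(U_{s+1}PQ_s-\tfrac12\chi Z\big).$$

All three are bounded. For $N_t$, this holds because $U_{s+1}PQ_s=\frac12\sum_{k\ge1}z_{s+k}P^k(I+z_sZ)$ is periodic with average $\frac12\chi Z$. Set

$$V=|v|^2+\eta S_t\langle Zv,g\rangle-\eta\langle HZv,U_t\delta\rangle-\eta^2\langle HZv,N_tHv\rangle.$$

We have $U_{t+1}P=U_t-z_tI$ and $\mathbb E\delta^+=P\delta-\eta PQ_tHv+O(\eta|\delta|)$. Up to $O(\mathcal E)$, the four terms of $V$ therefore change, respectively, by

$$\begin{aligned}&-\eta h-\eta z_t\langle Zv,g\rangle-\eta z_t\langle HZv,\delta\rangle,\\&+\eta z_t\langle Zv,g\rangle,\\&+\eta z_t\langle HZv,\delta\rangle+\eta^2\langle HZv,U_{t+1}PQ_tHv\rangle,\\&-\eta^2\langle HZv,(U_{t+1}PQ_t-\tfrac12\chi Z)Hv\rangle.\end{aligned}$$

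Adding them gives

$$\Delta V=-\eta h+\eta\mathcal R(v)+O(\mathcal E),\qquad\mathcal R(v)=\tfrac\eta2\langle HZv,\chi ZHv\rangle.\tag{8}$$

**Absorbing the error.** For small $\eta$,

$$\Delta\big(h+\eta S_t\langle g,Zg\rangle\big)=-\eta|g|^2+O(\eta|g||\delta|+\eta^2\psi^2)\le-\tfrac\eta2|g|^2+C\eta|\delta|^2,$$

$$\mathbb E|\delta^+|^2\le\rho^2\big((1+\eta)|\delta|+\eta\sqrt h\big)^2\le(1-2c)|\delta|^2+C\eta^2h,$$

with $c>0$. Put $V'=K(h+\eta S_t\langle g,Zg\rangle)+|\delta|^2$. Given $C',\alpha>0$, choose $K$ large and then $\epsilon$ small. Young's inequality gives

$$\Delta V'+C'\mathcal E\le\alpha\eta h-c|\delta|^2.\tag{9}$$

**Stability when $\vartheta\Gamma_T<8$.** Since $\chi$ annihilates consensus vectors,

$$\mathcal R(v)=\tfrac\eta2\big\langle\chi(H-\tfrac12I)Zv,\ Z(H-\epsilon I)v\big\rangle.$$

Each vector $(H_i-\frac12I)Zv$ has norm at most $|v|/2$, and these vectors span at most $m$ dimensions. Also $|(H-\epsilon I)v|^2\le h-\epsilon|v|^2$. Therefore

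$$\mathcal R(v)\le\frac{\eta\Gamma_T}4|v|\sqrt{h-\epsilon|v|^2}\le\frac{\vartheta\Gamma_T}8h.$$

Take $2\alpha=1-\vartheta\Gamma_T/8$. By (8) and (9), $\Delta(V+V')\le-\alpha\eta h-c|\delta|^2$. For small $\epsilon$, the function $V+V'$ is bounded above and below by positive multiples of $|x|^2$. Since $h\ge\epsilon|v|^2$, we obtain $\Lambda<0$. The required smallness of $\epsilon$ does not depend on the instance or on $\eta\le\vartheta\sqrt\epsilon$.

**Instability when $\vartheta\Gamma_T>8$.** Take $\eta=\vartheta\sqrt\epsilon$. Let $y$ attain $\Gamma_T$, and put $p=\chi y/\Gamma_T$. Then $\bar p=0$, $|p|=1$ and $|p_i|^2\le m$. The $y_i$ are not all equal, so $|\bar y|<1$.

Let $Z$ exchange two copies of $\mathbb R\oplus\mathbb R^m$. With $c_\epsilon=(1-\epsilon)/(1+m\epsilon)$, set

$$H_i=\left[\epsilon I+c_\epsilon\begin{pmatrix}\epsilon|p_i|^2&\sqrt\epsilon\,p_i^\top\\\sqrt\epsilon\,p_i&I\end{pmatrix}\right]\oplus\frac12\begin{pmatrix}1&(1-2\epsilon)y_i^\top\\(1-2\epsilon)y_i&I\end{pmatrix}.$$

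Then $Z^2=I$ and $\epsilon I\preceq H_i\preceq I$. The first basis vector $e$ is an eigenvector of $\bar H$, and $\bar H$ is bounded below on $e^\perp$ uniformly for small $\epsilon$. Direct substitution gives

$$h(e)=(1+c_\epsilon)\epsilon,\qquad\mathcal R(e)=\tfrac14\vartheta\Gamma_T(1-2\epsilon)c_\epsilon\epsilon.$$

Their ratio $\mathcal R(e)/h(e)$ tends to $\vartheta\Gamma_T/8$. So there is $\alpha>0$ with $\mathcal R(e)\ge(1+2\alpha)h(e)$ for all small $\epsilon$.

For $v=ae+f$ with $f\perp e$, we have $|f|\le C|g|$. Moreover, $\mathcal R(v)=a^2\mathcal R(e)+O(\eta|v||f|)$ and $h=a^2h(e)+O(|f|^2)$. Hence

$$\eta\mathcal R(v)\ge(1+2\alpha)\eta h-O(\mathcal E).$$

Now (8) and (9) give $\Delta(V-V')\ge\alpha\eta h+c|\delta|^2$. The right side is at least a positive multiple of $|x|^2$, and $|V-V'|$ is at most a multiple of $|x|^2$. From $x^0=e$, the initial value of $V-V'$ is at least $1-2K\epsilon>0$. Thus $\mathbb E(V-V')$ grows exponentially, and $\Lambda>0$. This proves Theorem V.3. ∎

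### F. Nonlinear Dynamics

**Making every factorization unstable.** Use the losses (2) with $c=1$ and matrices $\hat H_i$ still to be chosen. The rank-one factorizations of $\theta^\star$ are $B=e_1/s$, $A=se_1^\top$, with $s\ne0$.

At such a point, one cycle multiplies the consensus mode of $\theta_{11}$ by $[(1-\eta s^2)(1-\eta s^{-2})]^T$. This has modulus above $1$ when $|s|$ lies outside some interval $[1/s_0,s_0]$. The modes $(\theta_{21},\theta_{12})$ form the instance $(Z,D_s\hat H_iD_s)$, where $D_s=\operatorname{diag}(|s|I,|s|^{-1}I)$.

An invertible $W$ differs from $J$. Corollary V.2 therefore supplies a two-block instance $(Z,H_i)$ that is unstable at the given $\eta$ and has $L\le s_0^{-2}$. For $|s|\in[1/s_0,s_0]$, the choice $\hat H_i=D_s^{-1}H_iD_s^{-1}\preceq I$ is unstable at $s$. By continuity of the spectral radius, it is also unstable at nearby values.

Cover the interval by finitely many such neighborhoods, and take the direct sum of the corresponding matrices. The resulting losses are strongly convex and $1$-smooth. Let $F$ be the cycle map on the factors. Since (1) is a quotient of its linearization, $DF$ has an eigenvalue of modulus above $1$ at every common factorization.

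**Almost no orbit converges.** At such a fixed point, split the space as $E^u\oplus E^c$, according to eigenvalues of modulus above $1$ and at most $1$. Choose adapted norms in which $DF$ expands $E^u$ by at least $\alpha$ and $E^c$ by at most $\alpha'$, where $\alpha>\alpha'>1$.

In a small closed ball, suppose the $E^u$ component of $X-X'$ is at least as large as its $E^c$ component. The same then holds for $F(X)-F(X')$, and the $E^u$ component grows by a fixed factor above $1$. So the closed set of points whose orbits stay in the ball meets each translate of $E^u$ at most once. It is null by Fubini's theorem.

Each round is a polynomial map. Its Jacobian at zero is invertible, because $W$ is invertible and the local step has a unipotent Jacobian there. Each round is thus a local diffeomorphism outside a null set, and preimages of null sets are null. The interiors of countably many balls cover all the factorizations. Hence the initializations that converge to any of them form a null set.

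Finally, suppose $\epsilon_t=\sum_i\|B_i^tA_i^t-\theta^\star\|_F$ is summable. A local step moves the stacked factors $X$ by at most $\epsilon_t|X|$, and mixing does not increase $|X|$. So $X$ stays bounded, its client average converges, and its disagreement tends to zero. The limit is a common factorization of $\theta^\star$. This proves part (a).

**Fair coins.** Let $\mathcal M$ be the manifold of common factorizations of $\theta^\star$. Let $\mathcal H$ collect the clients' Hessians with respect to the factors at $(A^\star,B^\star)$. The linearized round satisfies

$$\mathbb E|e^+|^2\le|e|^2-\eta(1-\eta L/2)\langle e,\mathcal He\rangle.$$

If $\mathbb E|e^+|^2=|e|^2$, then $\mathcal He=0$, and $e$ is a consensus vector by Assumption IV.1. Its common value $(a,b)$ satisfies $B^\star a+bA^\star=0$. As the factors have full rank, $(a,b)=(GA^\star,-B^\star G)$ for some matrix $G$, so $e$ is tangent to $\mathcal M$.

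The mean-square contraction is therefore strict on the normal space. By compactness and continuity, it is uniform over nearby points of $\mathcal M$. Linearize at the point of $\mathcal M$ nearest to $X$. Throughout a small ball around $(A^\star,B^\star)$, this gives, for some $q\in(0,1)$,

$$\mathbb E\operatorname{dist}(X^+,\mathcal M)\le q\operatorname{dist}(X,\mathcal M),\qquad|X^+-X|\le C\operatorname{dist}(X,\mathcal M).$$

The expected path length up to the first exit from the ball is $O(\varepsilon)$. By Markov's inequality, an exit has probability $O(\varepsilon)$. The sum of $q^{-t/2}\operatorname{dist}(X^t,\mathcal M)$ before the exit also has finite expectation. When there is no exit, the iterates therefore converge linearly to a point of $\mathcal M$, almost surely. This proves part (b). ∎
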